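# Critical uncertainty aversion for the environmental index of long-memory decay processes under nonintegrable discounts

Claude

*Autonomous unpublished manuscript*

***Abstract***

Yoshioka and Hamagami defined an environmental index of long-memory decay as the equilibrium value of a time-inconsistent control problem. They constructed it when the uncertainty aversion stays below a fixed fraction of the decay rate. We determine how far this condition can be relaxed for pure decay under a nonintegrable mixture of exponential discounts with a finite mean rate. For the relative entropy, we obtain an explicit critical aversion. Below it, an equilibrium exists under an integrability condition that is automatic for finitely many decay rates. If it is exceeded on a set of positive measure, no time-homogeneous Markovian equilibrium exists, even among discontinuous laws that couple all decay rates. The corresponding barrier holds for the Tsallis divergence of order $q<1$ under a power discount with exponent $\alpha<q$, but it can be crossed when $\alpha=q$. In that case, for a single sufficiently small decay rate, we construct population-dependent equilibria up to a strictly larger threshold and prove that this threshold is sharp.

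***Keywords***

Long-memory decay; Environmental index; Time-inconsistent control; Nonexistence of equilibria; Tsallis divergence

# 1. Introduction

## 1.1 Background and motivation

A population made of components with widely different decay rates can decline so slowly that its cumulative impact is infinite. Motivated by benthic algae in rivers, Yoshioka and Hamagami (2026)[1] evaluated this impact with a slowly decreasing discount and a relative-entropy penalty on misspecified decay rates. Their index is the value of an equilibrium in the sense of time-inconsistent control (Ekeland and Lazrak, 2006; Björk et al., 2021)[2,3]. They obtained it from an affine guess for the value function, assuming that the uncertainty aversion $\eta(r)$ at the decay rate $r$ satisfies

$$\eta(r)<\bar c\,r\quad\text{for a constant }\bar c<1. \tag{1}$$

The limit of this theory cannot be read from the affine guess alone. Equilibria under nonexponential discounts need not be unique (Karp, 2007)[4], and the state here is a function of $r$. A control law can therefore use any feature of the population profile, and such a law might be an equilibrium where no affine solution exists.

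Several nonexistence results are available for other models. Huang and Zhou (2021)[5] gave a Markov chain example with unbounded, costless controls. Chen et al. (2026)[6] studied infinite-horizon linear–quadratic problems with stable uncontrolled dynamics. They showed that linear equilibria exist for nonintegrable discounts and can fail to exist for integrable ones; nonlinear feedback is outside their framework. Lü et al. (2026)[7] found a smooth finite-horizon problem without a continuous equilibrium. The closest result in spirit is that of Tan et al. (2021)[8], whose real option problem has no equilibrium stopping rule when the smooth-pasting candidate fails. None of these results covers the index of [1].

## 1.2 Aim and contribution

This study aims to locate the boundary of existence of the index when the discount is nonintegrable. In this regime, only pure decay has admissible controls (**Remark 1**). Our contributions are as follows.

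First, for the relative entropy, the critical aversion is

$$\eta^*(r)=r+\sup_{0<\lambda<r}\left\{\left(\frac1{L(\lambda)}-\lambda\right)\ln\frac r\lambda-\lambda\right\}, \tag{2}$$

where $L$ is the Laplace transform of the discount. Below $\eta^*$, the construction of [1] extends, subject to an integrability condition (**Proposition 1**). Above $\eta^*$, every time-homogeneous Markovian law fails, with no assumption on its regularity (**Proposition 2**).

Second, we treat Tsallis divergences under power discounts. Generalized divergences were proposed as future work in [1] and have been used in static assessments of long-memory processes (Yoshioka and Yoshioka, 2024; Yoshioka, 2026)[9,10]. When the order of the divergence equals the discount exponent and is less than one, the affine guess can give the wrong boundary. For a single small decay rate, we construct the missing equilibria and identify the true boundary (**Propositions 2 and 3**).

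Third, for the gamma model of [1] with pure decay, a nonintegrable discount, and $\eta(r)=cr$, we obtain a necessary and sufficient condition for existence. In that model, the restriction $c<1$ can be improved to $c\le1$ and no further (**Proposition 4**).

The nonexistence proof tests an equilibrium only against slower motion along its own trajectory. This yields a one-sided form of the equilibrium equation of [2,4] without differentiating the value function. We combine it with Gibbs- and Hardy-type inequalities and with an argument at the abscissa of convergence of a Laplace transform. The last idea comes from the theory of traveling waves (Diekmann and Kaper, 1978; Carr and Chmaj, 2004)[11,12].

## 1.3 Structure of this paper

**Section 2** fixes the dynamics and the discount. **Section 3** states the main results, and **Section 4** specializes them to the gamma model. **Section 5** lists what remains open. The propositions are proved in **Appendix**.

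# 2. Long-memory process

## 2.1 Population dynamics

Let $p$ be a probability measure of decay rates on $(0,\infty)$. Let $B$ be the set of measurable functions $f:(0,\infty)\to[0,1]$, identified $p$ a.e. The model of [1] is

$$\partial_tx_t(r)=-r\phi_t(r)x_t(r)+R(1-x_t(r)),\qquad X_t=\int x_t\,\mathrm dp, \tag{3}$$

where $X_t$ is the total population and $R\ge0$ is the growth rate. The control $\phi$ distorts the decay rates. It is positive, jointly measurable, and locally integrable in $t$ for $p$ a.e. $r$. We take $R=0$, so that

$$x_t(r)=f(r)\exp\left(-r\int_0^t\phi_s(r)\,\mathrm ds\right),\qquad f\in B. \tag{4}$$

## 2.2 Discount

Let $\mu$ be a probability measure on $(0,\infty)$. Throughout the paper, we assume

$$\Delta_t=\int e^{-\delta t}\mu(\mathrm d\delta),\qquad \bar\delta=\int\delta\,\mu(\mathrm d\delta)<\infty,\qquad\int_0^\infty\Delta_t\,\mathrm dt=\infty. \tag{5}$$

Then $k=-\Delta'$ is a decreasing probability density. We set

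$$L(\lambda)=\int\frac{\mu(\mathrm d\delta)}{\lambda+\delta},\qquad \ell(\lambda)=\lambda L(\lambda)=1-\int_0^\infty e^{-\lambda t}k(t)\,\mathrm dt. \tag{6}$$

The function $\ell$ is concave and increases from 0 to 1. Chebyshev's integral inequality and this concavity give

$$\Delta_{s+t}\ge\Delta_s\Delta_t,\qquad k\le\bar\delta\Delta,\qquad \ell(a\lambda)\le a\ell(\lambda)\quad(a\ge1). \tag{7}$$

A gamma measure $\mu$ gives the power discount

$$\Delta_t=(1+\beta t)^{-\alpha},\qquad 0<\alpha\le1,\quad\beta>0. \tag{8}$$

In this case, $\beta L(\lambda)=e^z\int_1^\infty e^{-zv}v^{-\alpha}\mathrm dv$ with $z=\lambda/\beta$. Hence,

$$\beta L(\lambda)\ge\begin{cases}\Gamma(1-\alpha)z^{\alpha-1}-(1-\alpha)^{-1}&(\alpha<1),\\ -\ln z-\gamma&(\alpha=1),\end{cases} \tag{9}$$

where $\gamma$ is Euler's constant. The ratio of the two sides tends to 1 as $\lambda\to0$.

# 3. Environmental index

## 3.1 Control-theoretic formulation

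For $0<q\le1$, set

$$Q(\phi)=\begin{cases}\dfrac{q(\phi^q-\phi)}{1-q}&(q<1),\\[1ex]-\phi\ln\phi&(q=1),\end{cases}\qquad g(\phi)=1-\phi-\frac{Q(\phi)}q=1-\phi^q-Q(\phi). \tag{10}$$

The penalty $g$ is the relative entropy used in [1] if $q=1$ and the Tsallis divergence otherwise. It is nonnegative and strictly convex, with $g(0)=1$, $g(1)=0$, and $-\phi g'(\phi)=Q(\phi)$. The function $Q$ is concave, takes values in $(0,1]$ on $(0,1)$, and is nonpositive on $[1,\infty)$.

Let $\eta>0$ be measurable, and put $c(r)=\eta(r)/r$. The objective is

$$\theta(f;\phi)=\int_0^\infty\Delta_tU(x_t,\phi_t)\,\mathrm dt,\qquad U(f,\phi)=\int f\left(1-\frac{g(\phi)}c\right)\mathrm dp. \tag{11}$$

As in [1], admissibility requires both the impact and the penalty to be finite:

$$\int_0^\infty\Delta_t\int x_t\left(1+\frac{g(\phi_t)}c\right)\mathrm dp\,\mathrm dt<\infty. \tag{12}$$

***Definition 1***

*A Markovian law is a map $\hat\phi(r,f)>0$ such that, for every initial state in $B$, equation (4) with $\phi_t=\hat\phi(\cdot,x_t)$ has a unique solution and this solution satisfies (12). Let $\psi$ be a control whose penalty, starting from $f$, is finite on some initial time interval. Let $\phi_\varepsilon$ follow $\psi$ on $[0,\varepsilon)$ and $\hat\phi$ afterward. The law $\hat\phi$ is an equilibrium if*

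$$\liminf_{\varepsilon\to+0}\frac{\theta(f;\hat\phi)-\theta(f;\phi_\varepsilon)}\varepsilon\ge0 \tag{13}$$

*for all $f\in B$ and all such $\psi$. Its environmental index is $V=\theta(\cdot\,;\hat\phi)$.*

This is the equilibrium notion of [1], without the requirement that trajectories be continuously differentiable. No continuity in $f$ is imposed on $\hat\phi$ or $V$. A law is *population-independent* if it does not depend on $f$.

***Remark 1*** Under (5), no admissible control exists if $R>0$. Indeed, $1+\phi$ is bounded by a constant multiple of $1+g(\phi)$, so (12) gives $\int_0^\infty\Delta_tx_t(1+\phi_t)\mathrm dt<\infty$ for $p$ a.e. $r$. Multiplying (3) by $\Delta_t$ and integrating by parts then shows that $R\int_0^\infty\Delta_t\mathrm dt<\infty$.

## 3.2 Critical uncertainty aversion

Define

$$C(r,\phi)=g(\phi)+\frac{Q(\phi)}{\ell(r\phi)},\qquad c^*(r)=\sup_{0<\phi<1}C(r,\phi)\in[1,\infty]. \tag{14}$$

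For $q=1$, the function $rc^*(r)$ equals $\eta^*(r)$ in (2). Under (8), the asymptotics of $L$ show that $c^*$ is finite exactly when $\alpha\le q$.

The first proposition extends the construction of [1]. For $q=1$, equation (15) is equation (36) of that paper with $R=0$.

***Proposition 1***

*Assume that, for $p$ a.e. $r$, the equation*

$$C(r,\phi)=c(r) \tag{15}$$

*has a root in $(0,1)$, which is the case if $c(r)<c^*(r)$. Let $\phi^*(r)$ be the largest such root, and assume*

$$\int L(r\phi^*(r))\,p(\mathrm dr)<\infty. \tag{16}$$

*Then $\phi^*$ is a population-independent equilibrium, and $V(f)=\int Af\,\mathrm dp$ with $A=Q(\phi^*)/(\eta\phi^*)$.*

Condition (16) is automatic if $p$ has finite support. To state the converse, for $q<1$ and the discount (8), we set

$$c^\circ(r)=1+\frac q{\Gamma(2-q)}\left(\frac\beta r\right)^q,\qquad c^\dagger(r)=1+\frac q{(1-q)^{1-q}}\left(\frac\beta r\right)^q. \tag{17}$$

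The next proposition is our main result.

***Proposition 2***

*No equilibrium in the sense of **Definition 1** exists in any of the following cases.*

*(a) $q=1$, the discount satisfies (5), and $p(c>c^*)>0$.*

*(b) The discount is (8), $\alpha<q<1$, and $p(c>c^*)>0$.*

*(c) The discount is (8), $\alpha=q<1$, and $p(c>\max\{c^*,c^\dagger\})>0$.*

***Remark 2*** The proof uses only the deviations $\sigma\hat\phi$ with constants $0<\sigma<1$. They are applied along one trajectory, whose initial state is supported on decay rates that violate the bound. Such states belong to $B$ and are also covered by the definition in [1].

***Remark 3*** Nonexistence is different from divergence of $\sup_\phi\theta$. If $p(c>1)>0$, small constant controls already make this supremum infinite for some $f$, whereas equilibria can persist up to $c^*$. In this range, $V$ is an equilibrium value and does not bound $\theta$ from above.

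## 3.3 Equilibria beyond the affine threshold

The additional constant $c^\dagger$ in case (c) cannot be lowered.

***Proposition 3***

*Assume (8) with $\alpha=q<1$, and let $p$ be the Dirac measure at $r$. Then $c^\circ(r)<c^\dagger(r)$ and $c^\circ(r)\le c^*(r)$. Moreover, the following statements hold.*

*(a) If $c^\circ(r)<c<c^\dagger(r)$, there is an equilibrium that is continuous on $(0,1]$. From every positive initial state, it gives $x_t=t^{-m+o(1)}$ as $t\to\infty$, where $m>1-q$ is the unique solution of*

$$c-1=(c^\circ(r)-1)\frac{m^q\,\Gamma(m)}{\Gamma(m+q)}. \tag{18}$$

*(b) No population-independent equilibrium exists if $c>c^*(r)$. If $r\le\beta\,\Gamma(2-q)^{1/(1-q)}$, then $c^*(r)=c^\circ(r)$.*

For example, take the Hellinger case $q=\alpha=1/2$ with $r\le\pi\beta/4$. In the range

$$1+\sqrt{\frac\beta{\pi r}}<c<1+\sqrt{\frac\beta{2r}},$$

equilibria exist, and all of them depend on the population. The constructed equilibrium turns an exponentially decaying benchmark into a long-memory process. Above this range, no equilibrium exists. **Table 1** collects the thresholds.

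**Table 1.** Existence thresholds in $c$ for a single decay rate and the discount (8).

| Case | Population-independent laws | All Markovian laws |
|---|---|---|
| $q<\alpha$ | $\infty$ | $\infty$ |
| $q>\alpha$ or $q=\alpha=1$ | $c^*$ | $c^*$ |
| $q=\alpha<1$ | $c^*$ | $\max\{c^*,c^\dagger\}$ |

# 4. Application

## 4.1 Problem setting

We return to the relative entropy and the gamma model of [1]. Thus, $q=1$, the discount is (8), and $p$ is a gamma distribution with shape parameter $\alpha_r>0$. Without distortion, a full initial cover decays at the order $t^{-\alpha_r}$.

## 4.2 Results and discussion

***Proposition 4***

*The following statements hold in the setting of **Section 4.1**.*

*(a) As $r\to\infty$, we have $\eta^*(r)-r\sim\alpha\beta\ln r$. If $\alpha<1$, then $\eta^*(r)\sim\beta^\alpha r^{1-\alpha}/(e\,\Gamma(2-\alpha))$ as $r\to0$. If $\alpha=1$, then $\eta^*(r)=r+\beta$ for $r\le\beta e^{-\gamma}$.*

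*(b) Let $\eta(r)=cr$ with a constant $c>0$. An equilibrium exists if and only if $c\le1$ and $\alpha_r+\alpha>1$.*

*(c) Let $\alpha=1$, and let $\eta\in(0,\beta)$ be constant. Then **Proposition 1** applies, and the population starting from $f\equiv1$ satisfies*

$$X_t=t^{-\alpha_r(1-\eta/\beta)+o(1)}\qquad(t\to\infty). \tag{19}$$

With the laboratory estimate $\alpha_r=0.295$ reported in [1], the condition in (b) reads $c\le1$ and $\alpha>0.705$. The computations in [1] use $R>0$ and integrable discounts, so they are not affected by this restriction.

By (a), the obstruction for proportional aversion comes from the fast components. The slow components, which generate the long memory, tolerate an aversion much larger than $r$. Part (c) shows what this freedom adds. Under (1), the equilibrium of [1] satisfies $1-\bar c\le\phi^*\le1$, so the distorted pure-decay process keeps the memory exponent $\alpha_r$. In (19), the aversion changes the exponent itself, and every value in $(0,\alpha_r)$ occurs.

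# 5. Conclusion

For pure decay under nonintegrable discounts, we identified the aversion above which no Markovian law defines the relative-entropy index. Population-dependent laws do not move this boundary. They can move it for a Tsallis divergence whose order equals the discount exponent, and we determined the resulting boundary for a single decay rate.

We did not decide existence exactly at the thresholds when (15) has no root. The construction in **Proposition 3** has not been extended to a continuum of decay rates. Laws that depend on calendar time or on the past are outside **Definition 1**, and our nonexistence result does not cover them.

# Appendix

## A1. Proofs

We write $(h\star v)_t=\int h(s)v_{t+s}\,\mathrm ds$, where $\Delta$ and $k$ are extended by zero to $s<0$. The symbol $*$ denotes ordinary convolution. The finite constant $K$ may change from line to line.

### Proof of Proposition 1

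The function $C$ is continuous and $C(r,1)=0$. Hence, (15) has a root if $c(r)<c^*(r)$, and a largest root exists whenever a root does. It is measurable because $\phi^*(r)\ge a$ is equivalent to $\max_{[a,1]}C(r,\cdot)\ge c(r)$.

Fix $r$, and put $\lambda=r\phi^*$, $u(\psi)=1-g(\psi)/c$, and $u^*=u(\phi^*)$. By (15), $u^*=Q(\phi^*)/(c\,\ell(\lambda))\in(0,1]$. In particular, (16) implies (12). Set

$$A_s=u^*\int_0^\infty\Delta_{s+v}e^{-\lambda v}\,\mathrm dv.$$

Then $A_0=A$, which gives the formula for $V$. We also have $A_s'=\lambda A_s-u^*\Delta_s$ and $u'(\phi^*)=rA$. Concavity gives $u(\psi)-u^*\le A(r\psi-\lambda)$.

Let $x$ be driven by a deviation $\psi$. The gain of this component is

$$\begin{aligned}\int_0^\varepsilon\Delta_sx_su(\psi_s)\,\mathrm ds+A_\varepsilon x_\varepsilon-Af&=\int_0^\varepsilon x_s\{\Delta_s(u(\psi_s)-u^*)+A_s(\lambda-r\psi_s)\}\,\mathrm ds\\&\le\int_0^\varepsilon x_s(A_s-\Delta_sA)(\lambda-r\psi_s)\,\mathrm ds.\end{aligned}$$

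By (7), $0\le A_s-\Delta_sA\le(1-\Delta_s)A\le\bar\delta sA$. Since $\lambda A\le1$, the gain is at most $\bar\delta\varepsilon^2/2$, uniformly in $r$. Integration with respect to $p$ proves (13). □

### Proof of Proposition 2

Suppose that $\hat\phi$ is an equilibrium.

**Step 1: Choice of a trajectory**

By (7), $c^*(r')\le c^*(r)\le(r'/r)c^*(r')$ for $r<r'$. The hypothesis makes $c^*$ finite somewhere, so it is finite and continuous everywhere. The function $c^\dagger$ is also continuous. By a countable covering, there are $r_0>0$ and $c_0>c^*(r_0)$, with $c_0>c^\dagger(r_0)$ in case (c), such that

$$S=\{r\ge r_0:\ c(r)\ge c_0\}$$

has positive measure. Put $b=c-1$ and $b_0=c_0-1>0$.

Let $(x_t,\phi_t)$ be the equilibrium trajectory from the indicator function of $S$. With the measure $\nu_t=(b/c)x_t\,p$ on $S$, define

$$Y_t=\nu_t(S),\quad Z_t=\int r\phi_t\,\mathrm d\nu_t,\quad F_t=\int\frac{\phi_t^q}b\,\mathrm d\nu_t,\quad G_t=\int\frac{Q^+(\phi_t)}b\,\mathrm d\nu_t,$$

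where $Q^+=\max\{Q,0\}$. By (4) and Tonelli's theorem, $Y$ is positive and absolutely continuous, with $Y'=-Z$. Admissibility gives $(\Delta\star Y)_t<\infty$ for every $t$. Because $\Delta$ is not integrable, it follows that $Y_t\to0$.

**Step 2: Slowing down the trajectory**

Fix $\sigma\in(0,1)$, and put $u_t=U(x_t,\phi_t)$ and $u^\sigma_t=U(x_t,\sigma\phi_t)$. Both are locally integrable because $g(\sigma\phi)\le g(\phi)+1$ and $c>1$ on $S$.

At the state $x_t$, use the deviation $\psi_s=\sigma\phi_{t+\sigma s}$. It leads to $x_{t+\sigma\varepsilon}$ at time $\varepsilon$. By uniqueness, the original trajectory is followed from there. Therefore,

$$\begin{aligned}\theta(x_t;\hat\phi)-\theta(x_t;\phi_\varepsilon)={}&\int_0^{\sigma\varepsilon}\Delta_su_{t+s}\,\mathrm ds-\int_0^\varepsilon\Delta_su^\sigma_{t+\sigma s}\,\mathrm ds\\&+\int_{\sigma\varepsilon}^\infty(\Delta_s-\Delta_{s+(1-\sigma)\varepsilon})u_{t+s}\,\mathrm ds.\end{aligned}$$

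The last integrand is bounded in absolute value by $\varepsilon k(s)|u_{t+s}|$, which is integrable by (7) and (12). At every common Lebesgue point of $u$ and $u^\sigma$, condition (13) thus gives

$$u_t^\sigma-\sigma u_t\le(1-\sigma)(k\star u)_t.$$

By (10) and the identity $Q(\sigma\phi)-\sigma Q(\phi)=\phi^qQ(\sigma)$, the left-hand side equals $(1-\sigma)Y_t+Q(\sigma)F_t/q$. Divide by $1-\sigma$ and let $\sigma\to1$ along a sequence. Since $Q'(1)=-q$ and $u\le Y+F+G$, we obtain

$$Y+F\le k\star(Y+F+G)\quad\text{for a.e. }t. \tag{20}$$

**Step 3: Exponential decay**

We first find $b'\in(0,b_0)$, a nondecreasing $C^1$ function $y\ge0$, a function $\kappa\ge0$, and an integrable function $h\ge0$ such that

$$Q^+(\phi)\le y(s)\phi+\kappa(s),\qquad \frac{y'(s)}{r_0}+\kappa(s)\le b'\Delta_s+h(s) \tag{21}$$

for all $\phi>0$ and $s\ge0$. Put $D(s)=\int_0^s\Delta_v\,\mathrm dv$.

In case (a), choose $c^*(r_0)-1<b''<b'<b_0$. Substituting $\phi=1/(r_0s)$ into (14) and using $g(0)=1$, we get $b''r_0L(1/s)\ge\ln(r_0s)$ for large $s$. Since $D$ is concave, Jensen's inequality gives

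$$L(\lambda)=\int_0^\infty\lambda e^{-\lambda v}D(v)\,\mathrm dv\le D(1/\lambda).$$

Take $y=b'r_0D$ and $\kappa=h=e^{-y}$. Then $h(s)\le(r_0s)^{-b'/b''}$ for large $s$, so $h$ is integrable. The inequality $-\phi\ln\phi\le y\phi+e^{-1-y}$ gives (21).

In cases (b) and (c), take

$$z(s)=\frac{(1-q)\beta}{r_0(1+\beta s)},\qquad y=\frac{q^2}{1-q}z^{q-1},\qquad\kappa=qz^q.$$

The first inequality in (21) follows from $\phi^q\le qz^{q-1}\phi+(1-q)z^q$. Since $z'=-r_0z^2/(1-q)$,

$$\frac{y'}{r_0}+\kappa=\frac q{1-q}z^q=(c^\dagger(r_0)-1)(1+\beta s)^{-q}.$$

In case (c), take $b'=c^\dagger(r_0)-1$ and $h=0$. In case (b), the right-hand side is $o(\Delta_s)$, so $b'=b_0/2$ works with a bounded, compactly supported $h$.

Now integrate the first inequality in (21) against $\nu_{t+s}(\mathrm dr)\,\mathrm ds$. Tonelli's theorem and $Y_\infty=0$ give

$$\int_0^\infty y(s)Z_{t+s}\,\mathrm ds=y(0)Y_t+\int_0^\infty y'(s)Y_{t+s}\,\mathrm ds.$$

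Hence, with $K$ independent of $t$,

$$b_0\int_t^\infty G_s\,\mathrm ds\le b'(\Delta\star Y)_t+KY_t<\infty. \tag{22}$$

By (10), $\phi^q\le\phi+Q^+(\phi)/q$. Thus, $F\le Z/(b_0r_0)+G/q$ is integrable as well.

Since $Y-k\star Y=\Delta\star Z$, inequality (20) reads $\Delta\star Z+F\le k\star(F+G)$. Integrate it over $(t,\infty)$. The integral of the right-hand side is at most that of $F+G$. Canceling the finite integral of $F$ yields $(\Delta\star Y)_t\le\int_t^\infty G_s\,\mathrm ds$. Together with (22), this gives

$$(b_0-b')D(s)Y_{t+s}\le(b_0-b')(\Delta\star Y)_t\le KY_t.$$

Because $D(s)\to\infty$, there is an $s$ with $Y_{t+s}\le Y_t/2$ for all $t$. Consequently,

$$\lambda_0=\sup\left\{\lambda:\int_0^\infty e^{\lambda t}Y_t\,\mathrm dt<\infty\right\}\in(0,\infty]. \tag{23}$$

**Step 4: Exclusion of exponential decay**

This step uses only (20), (23), and $c_0>c^*(r_0)$. For $0<\lambda_1<\lambda_0$, $\lambda_2\ge\lambda_1$, and $T>0$, set

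$$w(t)=\exp\{\lambda_1t+(\lambda_2-\lambda_1)\min(t,T)\},\qquad I=\int_0^\infty wY\,\mathrm dt<\infty.$$

Then

$$\int_0^\infty wZ\,\mathrm dt=Y_0+\int_0^\infty w'Y\,\mathrm dt\le Y_0+\lambda_2I. \tag{24}$$

The functions $wF$ and $wG$ are integrable, since $F\le(Y+Z/r_0)/b_0$ and $G\le Y/b_0$. For $0\le s\le t$, we have $w(t-s)\le e^{-\lambda_1s}w(t)$. Multiplying (20) by $w$ and using (6), we therefore obtain

$$\int_0^\infty w(Y+F)\,\mathrm dt\le(1-\ell(\lambda_1))\int_0^\infty w(Y+F+G)\,\mathrm dt.$$

Let $\mathbb E$ denote integration against the probability measure $I^{-1}w(t)\nu_t(\mathrm dr)\,\mathrm dt$. The last inequality says that $1\le\mathbb E[N(\phi)/b]$, where

$$N(\phi)=\left(\frac1{\ell(\lambda_1)}-1\right)Q^+(\phi)-\phi^q.$$

Hence,

$$b_0\le\mathbb E[N^+(\phi)]. \tag{25}$$

If $\lambda_0=\infty$, this is impossible, because $N^+\le1/\ell(\lambda_1)-1\to0$ as $\lambda_1\to\infty$.

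If $\lambda_0<\infty$, choose $\lambda_1<\lambda_0<\lambda_2<\lambda_3$. By (23), $I\to\infty$ as $T\to\infty$. For large $T$, inequality (24) thus gives $\mathbb E[\phi]\le\lambda_3/r_0$.

We have $N<0$ on $[1,\infty)$, and (10) gives

$$N(\phi)=\left(\frac1{\ell(\lambda_1)}-\frac1q\right)Q(\phi)-\phi\quad\text{on }[0,1].$$

By (25), the coefficient of $Q$ is positive, so $N$ is concave on $[0,1]$. The function $\bar N(v)=\max_{[0,\min(v,1)]}N$ is then concave, nondecreasing, and at least $N^+$. Jensen's inequality gives $b_0\le\bar N(\lambda_3/r_0)$. Thus, some $\phi_1\in(0,1)$ satisfies $r_0\phi_1\le\lambda_3$ and $N(\phi_1)\ge b_0$. By (7), $\ell(r_0\phi_1)\le(\lambda_3/\lambda_1)\ell(\lambda_1)$, so

$$c_0\le g(\phi_1)+\frac{Q(\phi_1)}{\ell(\lambda_1)}\le\frac{\lambda_3}{\lambda_1}C(r_0,\phi_1)\le\frac{\lambda_3}{\lambda_1}c^*(r_0).$$

Letting $\lambda_1,\lambda_3\to\lambda_0$ contradicts $c_0>c^*(r_0)$. □

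### Proof of Proposition 3

**Step 1: The exponent $m$**

Let $M(z)=\Gamma(z+q)/\Gamma(z)$. For $\operatorname{Re}z>0$, the beta integral and integration by parts give

$$\Gamma(1-q)M(z)=z\int_1^\infty\frac{w^{-z-1}}{(w-1)^q}\,\mathrm dw=q\int_1^\infty\frac{1-w^{-z}}{(w-1)^{1+q}}\,\mathrm dw. \tag{26}$$

The last expression is strictly concave on $(0,\infty)$. It also shows that, for $m>0$ and real $\xi\ne0$,

$$M'(m)>M(m+1)-M(m)=\frac qmM(m),\qquad\operatorname{Re}M(m+i\xi)>M(m). \tag{27}$$

Thus, $m^q/M(m)$ is strictly decreasing. It tends to 1 at infinity and equals $(c^\dagger-1)/(c^\circ-1)$ at $m=1-q$. This proves $c^\circ<c^\dagger$ and the unique solvability of (18).

In **Steps 2–5**, fix $c\in(c^\circ,c^\dagger)$ and put $b=c-1$. Equation (18) becomes

$$(m/r)^q=J_\infty\Gamma(1-q)M(m),\qquad J_\infty=\frac{(1-q)b}{q\beta^q}. \tag{28}$$

**Step 2: Equation along a trajectory**

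For a large $T$, we seek a positive continuous $\phi$ on $[T,\infty)$ such that $x_t=\exp(-r\int_T^t\phi_s\,\mathrm ds)$ satisfies

$$(b+\phi^q)x=k\star\{(b+\phi^q+Q(\phi))x\}\quad\text{on }[T,\infty). \tag{29}$$

Put $F=\phi^qx$ and $Z=r\phi x$, with $Z_t=0$ for $t<T$. Since $x-k\star x=\Delta\star Z$, equation (29) is equivalent to

$$k\star F-(1-q)F=H\star Z,\qquad H=(1-q)b\Delta+\frac qrk.$$

It therefore suffices to solve

$$F=J\star Z\quad\text{on }[T,\infty), \tag{30}$$

where $J$ is a kernel on $\mathbb R$ such that $k*J-(1-q)J=H$ and $|J|\star Z$ is bounded.

**Step 3: The kernel $J$**

Let $\Sigma=\{\lambda\ne0:|\arg\lambda|\le3\pi/4\}$, and define

$$\hat J(\lambda)=\frac{(1-q)bL(\lambda)+(q/r)(1-\ell(\lambda))}{q-\ell(\lambda)}.$$

By (6), $\ell$ is nonreal off the real axis. The denominator thus has exactly one zero $\lambda_*$ in $\Sigma$, and this zero is positive and simple.

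On $\Sigma$, we have $|\lambda+\delta|\ge(|\lambda|+\delta)/3$. It follows that $\hat J=O(1/|\lambda|)$ at infinity. Rescaling $\delta$ by $|\lambda|$ in (6) and using dominated convergence gives $L(\lambda)\sim\Gamma(1-q)\beta^{-q}\lambda^{q-1}$ as $\lambda\to0$ in $\Sigma$. Choose $a_*\in\mathbb R$ so that $W=\hat J-a_*/(\lambda_*-\lambda)$ has no pole. Then

$$|W(\lambda)|\le K|\lambda|^{q-1}\ \text{ on }\Sigma,\qquad W(\lambda)\sim J_\infty\Gamma(1-q)\lambda^{q-1}\ \text{ as }\lambda\to0.$$

With $\partial\Sigma$ oriented upward, define the real function

$$J(s)=a_*e^{\lambda_*s}\quad(s<0),\qquad J(s)=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda s}W(\lambda)\,\mathrm d\lambda\quad(s>0).$$

The substitution $\zeta=\lambda s$, dominated convergence, and Hankel's formula $\frac1{2\pi i}\int_{\partial\Sigma}e^\zeta\zeta^{q-1}\mathrm d\zeta=1/\Gamma(1-q)$ give

$$|J(s)|\le Ks^{-q}\quad(s>0),\qquad s^qJ(s)\to J_\infty\quad(s\to\infty). \tag{31}$$

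By Fubini's theorem and Cauchy's formula, the Laplace transform of $J|_{(0,\infty)}$ is $W$. The bilateral transform of $J$ is therefore $\hat J$ on $0<\operatorname{Re}\lambda<\lambda_*$. Uniqueness of this transform gives $k*J-(1-q)J=H$ a.e.

**Step 4: Solution of (30)**

Let $\mathcal B$ be the Banach space of functions $v\in L^\infty(1,\infty)$ that tend to zero at infinity. For $\|v\|\le m/2$ and $T\ge1$, set $r\phi_{Tt}=(m+v(t))/(Tt)$ and

$$\Xi_v(t,w)=\frac{m+v(tw)}w\exp\left(-\int_1^w\frac{m+v(ty)}y\,\mathrm dy\right),\qquad w\ge1/t.$$

After multiplication by $(Tt)^q/x_{Tt}$, equation (30) at time $Tt$ becomes $\mathcal N_T(v)(t)=0$, where

$$\mathcal N_T(v)(t)=\left(\frac{m+v(t)}r\right)^q-\int_{1/t}^\infty(Tt)^qJ(Tt(w-1))\,\Xi_v(t,w)\,\mathrm dw.$$

Define $\mathcal N_\infty$ by replacing the kernel with $J_\infty(w-1)^{-q}\mathbf 1_{\{w>1\}}$. By (26) and (28), $\mathcal N_\infty(0)=0$.

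The function $\Xi_v$ and its first two derivatives in $v$ are bounded by $K\omega(w)$, where

$$\omega(w)=(1+|\ln w|)^2w^{-1}\max\{w^{-m/2},w^{-3m/2}\}.$$

Thus, $\mathcal N_\infty$ and its derivative are Lipschitz continuous. The map $\mathcal N_\infty$ takes values in $\mathcal B$, because $\mathcal N_\infty(v)(t)$ depends only on $v|_{[t,\infty)}$. Moreover, $\mathcal N_T-\mathcal N_\infty$ and its derivative are bounded at the point $t$ by $K\mathcal E(Tt)$, where

$$\mathcal E(\tau)=\int_1^\infty\left|\tau^qJ(\tau(w-1))-\frac{J_\infty}{(w-1)^q}\right|\omega(w)\,\mathrm dw+\tau^q\int_{1/\tau}^1e^{-\lambda_*\tau(1-w)}\omega(w)\,\mathrm dw.$$

As $\tau\to\infty$, the first term tends to zero by (31) and dominated convergence. The second is $O(\tau^{q-1})$, as is seen by splitting the integral at $w=1/2$. Hence, $\mathcal N_T$ takes values in $\mathcal B$ and converges to $\mathcal N_\infty$ in $C^1$, uniformly on the ball.

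With $a=(m/r)^q$, the derivative $\mathcal L$ of $\mathcal N_\infty$ at zero is

$$\mathcal Lv(t)=\frac{aq}mv(t)-J_\infty\int_1^\infty\frac{v(tw)-m\int_1^wv(ty)\,y^{-1}\mathrm dy}{(w-1)^qw^{m+1}}\,\mathrm dw.$$

In the variable $\ln t$, this is a nonzero multiple of the identity plus a convolution with an integrable kernel. By (26), its multiplier on $t^{-z}$, for $z\in i\mathbb R$, is

$$a\left(\frac qm-\frac{M(m+z)-M(m)}{zM(m)}\right).$$

At $z=0$, this is nonzero by the first inequality in (27). A zero at an imaginary $z\ne0$ would give $\operatorname{Re}M(m+z)=M(m)$, contrary to the second inequality.

We use Wiener's lemma: if $h\in L^1(\mathbb R)$ and its Fourier transform never equals $-1$, then $v\mapsto v+h*v$ has an inverse of the same form (Chapter 2 in Gripenberg et al. (1990)[13]). Thus, $\mathcal L$ is invertible on $L^\infty(0,\infty)$, and its inverse preserves decay at infinity. Extend an element of $\mathcal B$ by zero, apply this inverse, and restrict to $(1,\infty)$. This defines a bounded right inverse $\mathcal R$ of $\mathcal L$ on $\mathcal B$, because $\mathcal Lv(t)$ uses only $v|_{[t,\infty)}$.

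Choose a small $\epsilon>0$ and then a large $T$. On $\|h\|\le\epsilon$, the map $h\mapsto h-\mathcal N_T(\mathcal Rh)$ has a derivative of norm at most $1/2$, and its value at zero has norm at most $\epsilon/2$. Its fixed point gives a solution $v=\mathcal Rh$ of (30).

Since $J\in L^1+L^\infty$ and $Z\in L^1\cap L^\infty$, the functions $J\star Z$ and $|J|\star Z$ are bounded and continuous. Hence, $\phi$ has a positive continuous version, and (29) holds everywhere. Finally, $rt\phi_t\to m$, so $x_t=t^{-m+o(1)}$.

**Step 5: Verification argument**

The map $t\mapsto x_t$ is a $C^1$ bijection from $[T,\infty)$ onto $(0,1]$ with a negative derivative. Define $\hat\phi(x_t)=\phi_t$ and $\hat\phi(0)=1$. By separation of variables, the closed-loop solution from any positive state is unique and is a time shift of $x$. It is admissible because $\phi$ is bounded and $m+q>1$. The state zero is trivial.

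Put $u_t=U(x_t,\phi_t)$, so that $V(x_t)=(\Delta\star u)_t$. Equation (29) gives $(k\star u)_t=\mathcal H(x_t)$, where $\mathcal H(f)=(b+\hat\phi(f)^q)f/c$. Consequently,

$$\frac{\mathrm d}{\mathrm dt}V(x_t)=(k\star u)_t-u_t=-\frac{Q(\phi_t)x_t}c,\qquad\text{so}\qquad V'(f)=-\frac{g'(\hat\phi(f))}\eta.$$

The concave function $\psi\mapsto U(f,\psi)-r\psi fV'(f)$ therefore attains its maximum $\mathcal H(f)$ at $\hat\phi(f)$.

Let $\xi_s$ be the path from $f>0$ under a deviation $\psi$, and define $t_\varepsilon$ by $x_{t_\varepsilon}=\xi_\varepsilon$. Then

$$\theta(f;\phi_\varepsilon)=\int_0^\varepsilon\Delta_sU(\xi_s,\psi_s)\,\mathrm ds+V(\xi_\varepsilon)-\int_0^\infty(\Delta_s-\Delta_{s+\varepsilon})u_{t_\varepsilon+s}\,\mathrm ds.$$

The last integral is $\varepsilon\mathcal H(f)+o(\varepsilon)$, because $u$ is bounded and continuous. Replacing $\Delta_s$ with 1 in the first integral causes an error of at most $\bar\delta\varepsilon\int_0^\varepsilon|U|\,\mathrm ds=o(\varepsilon)$. By the chain rule, the first two terms are thus at most

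$$V(f)+\int_0^\varepsilon\mathcal H(\xi_s)\,\mathrm ds+o(\varepsilon)=V(f)+\varepsilon\mathcal H(f)+o(\varepsilon).$$

This proves (13) and part (a).

**Step 6: Population-independent laws**

A population-independent law gives exponential decay, so (23) holds directly. If $c>c^*(r)$, **Steps 2 and 4** of the proof of **Proposition 2** exclude such an equilibrium.

As $\phi\to0$, we have $C(r,\phi)\to c^\circ(r)$, so $c^*\ge c^\circ$. If $(r/\beta)^{1-q}\le\Gamma(2-q)$, then (9) gives

$$\ell(r\phi)\ge\Gamma(1-q)(r/\beta)^q(\phi^q-\phi),\qquad0<\phi<1.$$

Since $g\le1$ on $(0,1)$, we obtain $C(r,\phi)\le c^\circ(r)$. This proves part (b). □

### Proof of Proposition 4

Put $\rho(\lambda)=1/L(\lambda)-\lambda=(1-\ell(\lambda))/L(\lambda)$. By (6) and (7), $0<\rho\le\bar\delta=\alpha\beta$, and $\rho(\lambda)\to\alpha\beta$ as $\lambda\to\infty$. As $\lambda\to0$, we have $\rho\sim1/L$. For $0<\lambda\le r$,

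$$E(r,\lambda):=rC(r,\lambda/r)=r-\lambda+\rho(\lambda)\ln(r/\lambda). \tag{32}$$

**Step 1: Part (a)**

The function $\rho(\lambda)\ln(1/\lambda)$ is bounded above. Hence, $\eta^*(r)-r\le\alpha\beta\ln r+K$ for $r\ge1$. Fixing an arbitrarily large $\lambda$ in (32) gives the matching lower asymptotics.

If $\alpha<1$, then, as $r\to0$,

$$r^{\alpha-1}E(r,r\phi)\to\frac{\beta^\alpha}{\Gamma(1-\alpha)}\phi^{1-\alpha}\ln\frac1\phi$$

uniformly for $0<\phi<1$. The maximum of $\phi^{1-\alpha}\ln(1/\phi)$ is $1/(e(1-\alpha))$.

If $\alpha=1$, then $E(r,0+)=r+\beta$. For $r\le\beta e^{-\gamma}$, inequality (9) gives $\beta L(\lambda)\ge\ln(r/\lambda)$, and hence $E\le r+\beta$.

**Step 2: Part (b)**

By part (a), $c^*(r)\to1$ as $r\to\infty$. Since $p$ has unbounded support, **Proposition 2** excludes $c>1$.

Consider an admissible control from $f\equiv1$. For fixed $r$, let $\tau_t=\int_0^t(1+\phi_s)\,\mathrm ds$. Since $\Delta_t\ge\Delta_{\tau_t}$ and $x_t\ge e^{-r\tau_t}$, a change of variables gives

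$$\int_0^\infty\Delta_tx_t(1+\phi_t)\,\mathrm dt\ge L(r).$$

Because $1+\phi\le K(1+g(\phi)/c)$, admissibility forces $\int L\,\mathrm dp<\infty$. This is equivalent to $\alpha_r+\alpha>1$.

Conversely, assume $c\le1$ and $\int L\,\mathrm dp<\infty$. Choose $\bar\lambda>0$ such that $\rho(\lambda)\ge\lambda$ on $(0,\bar\lambda]$. At $\lambda=\min\{r/e,\bar\lambda\}$, equation (32) gives $E(r,\lambda)\ge r\ge cr$, whereas $E(r,r)=0$. Thus, (15) has a root, and $r\phi^*(r)\ge\min\{r/e,\bar\lambda\}$. It follows that $L(r\phi^*)\le eL(r)+L(\bar\lambda)$, so **Proposition 1** applies.

**Step 3: Part (c)**

Since $E(r,0+)=r+\beta>\eta$, the equation $E(r,\lambda)=\eta$ has a largest root $\Lambda(r)=r\phi^*(r)$ in $(0,r)$. The function $\Lambda$ is nondecreasing because $E$ increases in $r$.

As $r\to0$, equation (32) and $\rho(\lambda)\sim\beta/\ln(1/\lambda)$ give

$$\frac{\ln r}{\ln\Lambda(r)}\to1-\frac\eta\beta.$$

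Hence, $L(\Lambda(r))=O(\ln(1/r))$ near zero, and it is bounded elsewhere. This proves (16). The same limit gives $p(\Lambda\le s)=s^{\alpha_r(1-\eta/\beta)+o(1)}$ as $s\to0$. For every $\epsilon\in(0,1)$,

$$e^{-1}p(\Lambda\le1/t)\le X_t\le p(\Lambda\le t^{\epsilon-1})+e^{-t^\epsilon},$$

which proves (19). □

# References

[1] Yoshioka, H., & Hamagami, K. (2026). Tractable infinite-dimensional model for long-term environmental impact assessment of long-memory decay processes. arXiv:2603.03713.

[2] Ekeland, I., & Lazrak, A. (2006). Being serious about non-commitment: subgame perfect equilibrium in continuous time. arXiv:math/0604264.

[3] Björk, T., Khapko, M., & Murgoci, A. (2021). Time-Inconsistent Control Theory with Finance Applications. Springer.

[4] Karp, L. (2007). Non-constant discounting in continuous time. Journal of Economic Theory, 132, 557-568.

[5] Huang, Y.-J., & Zhou, Z. (2021). Strong and weak equilibria for time-inconsistent stochastic control in continuous time. Mathematics of Operations Research, 46(2), 428-451.

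[6] Chen, Y., Li, Z., & Wang, H. (2026). Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems. arXiv:2612.38251.

[7] Lü, Q., Ma, B., & Wang, H. (2026). Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations. arXiv:2612.35173.

[8] Tan, K. S., Wei, W., & Zhou, X. Y. (2021). Failure of smooth pasting principle and nonexistence of equilibrium stopping rules under time-inconsistency. SIAM Journal on Control and Optimization, 59(6), 4136-4154.

[9] Yoshioka, H., & Yoshioka, Y. (2024). Generalized divergences for statistical evaluation of uncertainty in long-memory processes. Chaos, Solitons & Fractals, 182, 114627.

[10] Yoshioka, H. (2026). A Musielak-Orlicz approach for modeling uncertainties in long-memory processes. arXiv:2604.00407.

[11] Diekmann, O., & Kaper, H. G. (1978). On the bounded solutions of a nonlinear convolution equation. Nonlinear Analysis, 2(6), 721-737.

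[12] Carr, J., & Chmaj, A. (2004). Uniqueness of travelling waves for nonlocal monostable equations. Proceedings of the American Mathematical Society, 132(8), 2433-2439.

[13] Gripenberg, G., Londen, S.-O., & Staffans, O. (1990). Volterra Integral and Functional Equations. Cambridge University Press.
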